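# Minimax Rates for Functional Linear Regression with Dependent and Contaminated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictor in a functional linear regression is a curve time series contaminated by functional white noise, the slope can be recovered from autocovariances. Chen, Guo and Qiao obtained the squared error $n^{-(2\tau-1)/(2\alpha+2\tau)}$, where $\alpha$ and $\tau$ govern the decay of the eigenvalues and slope coefficients, and asked whether this is optimal. We show that it is not: the minimax rate is $n^{-(2\tau-1)/(\alpha+2\tau-1)}$, for every $\tau>1/2$ and without eigenvalue spacing. We also find the faster minimax rates available under smoother contamination, and the cost of adaptation. Finally, we determine the minimax rate when each curve is observed with noise at $m\ge1$ random points. It has three terms and no logarithmic factor.

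*Some key words*: Autocovariance; Errors-in-predictors; Functional linear regression; Minimax rate; Phase transition; Spectral cut-off.

## 1 Introduction

Functional linear regression relates a response to a random curve through an unknown slope function. For independent curves observed without error, Hall and Horowitz (2007) found the minimax rate for estimating the slope. Curves recorded consecutively in time, however, are seldom independent or free of error.

Chen, Guo and Qiao (2022), henceforth CGQ, accommodate both features through the model
$$
Y_t=\langle X_t,\beta_0\rangle+\varepsilon_t,\qquad W_t=X_t+e_t,\qquad t=1,\dots,n, \tag{1}
$$
where only $(Y_t,W_t)$ is observed and $e_t$ is white noise with unrestricted covariance. Their autocovariance-based generalized method-of-moments (AGMM) estimator inverts an operator $K$ introduced by Bathia et al. (2010). Suppose that the eigenvalues of $K$ have gaps of order at least $j^{-\alpha-1}$, and that the coefficients of $\beta_0$ are $O(j^{-\tau})$ with $\tau\ge\alpha+1/2$. Their main theorem then bounds the squared error by $O_P(n^{-(2\tau-1)/(2\alpha+2\tau)})$. They leave its optimality open.

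Since shifted curves serve as instruments, the closest other work concerns functional instrumental regression. Florens and Van Bellegem (2015) relate the rate of the Tikhonov estimator to the strength of the instruments. Under a source condition $\beta_0\in\operatorname{ran}K^{\nu'/2}$, Babii and Florens (2018) and Babii (2020) give Tikhonov risk bounds of order $n^{-\nu'/(\nu'+1)}$ for $\nu'\le2$, and the former also treat general spectral regularization. Seong and Seo (2021) study eigenvalue thresholding for dependent data. Johannes (2016) proves minimax results for independent observations whose operators are diagonal in the Fourier basis. For discretely observed curves, Yan and Yao (2026a,b) obtain minimax rates with independent curves and no functional contamination. Their estimators use products of measurements on the same curve, which are biased under (1). To our knowledge, the minimax rate for (1) has not been determined under either sampling scheme.

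This paper makes four contributions. First, we answer the question of CGQ: the minimax rate is $n^{-(2\tau-1)/(\alpha+2\tau-1)}$, for scalar and functional responses. AGMM attains it once more components are retained. Second, we show that AGMM attains a whole scale of faster minimax rates as the contamination becomes smoother, ending at the Hall–Horowitz rate. Third, we show that adaptation costs a diverging factor, which may diverge arbitrarily slowly. Fourth, suppose that the autocovariances have $r$ derivatives and each curve is measured at $m$ points. With $\nu=(2\tau-1)/\alpha$, we prove that the minimax rate is
$$
\rho_{n,m}=n^{-\frac{2\tau-1}{\alpha+2\tau-1}}+(nm)^{-\frac{2\tau-1}{\alpha+2\tau}}+(nm)^{-\frac{2r}{2r+1}\min(\nu,1)} \tag{2}
$$
for all $m$, including $m=1$.

Section 2 describes the estimators. Sections 3 and 4 give the theory for fully and partially observed predictors. Appendix A proves the theorems, using two lemmas from Appendix B.

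## 2 Methodology

### 2.1 Model setup

Let $\mathcal H=L_2[0,1]$. For operators, $\|\cdot\|$ denotes the operator norm, and $(a\otimes b)h=\langle b,h\rangle a$. The variables in (1) are jointly strictly stationary, centred and square integrable. The white noise $\{\varepsilon_t\}$ is independent of $\{X_t\}$, and the white noise $\{e_t\}$ is uncorrelated with both sequences.

Fix $L\ge1$ and put $V_t=(W_{t+1},\dots,W_{t+L})\in\mathcal H^L$. Define
$$
T=E(V_t\otimes W_t),\qquad S=E(Y_tV_t).
$$
The components of $T$ have kernels $C_k(u,v)=E\{W_t(u)W_{t+k}(v)\}$. Since $\varepsilon_t-\langle e_t,\beta_0\rangle$ is uncorrelated with $V_t$, we have $S=T\beta_0$.

The operator of CGQ is $K=T^*T$. Denote its positive eigenvalues by $\theta_1\ge\theta_2\ge\cdots$ and corresponding orthonormal eigenfunctions by $\psi_j$, and put $v_j=\theta_j^{-1/2}T\psi_j$. We consider infinite rank, as CGQ already obtain the parametric rate for finite rank.

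### 2.2 Main idea

With $N=n-L$, let
$$
\widehat T=\frac1N\sum_{t=1}^NV_t\otimes W_t,\qquad \widehat S=\frac1N\sum_{t=1}^NY_tV_t,\qquad \xi=\widehat S-\widehat T\beta_0. \tag{3}
$$
AGMM is built from $\widehat K=\widehat T^*\widehat T$ and $\widehat R=\widehat T^*\widehat S$. If the errors in $\widehat K$ and $\widehat R$ are bounded separately, the noise in the $j$th coordinate is amplified by $\theta_j^{-1}$. The common factor $\widehat T^*$ reduces this to $\theta_j^{-1/2}$. Moreover, the slope needs only to lie close to the retained eigenspace, so individual eigenfunctions need not be estimated accurately.

### 2.3 Estimation procedure

Let $(\widehat\theta_j,\widehat\psi_j)$ be the eigenpairs of $\widehat K$. For $s>0$, define
$$
\widehat\beta_s=\sum_{j:\,\widehat\theta_j>s^2}\widehat\theta_j^{-1}\langle\widehat\psi_j,\widehat R\rangle\widehat\psi_j. \tag{4}
$$
This is AGMM with the truncation chosen by a threshold, as in Seong and Seo (2021). Let $\widehat P$ project onto the retained eigenfunctions and write $\widehat\beta_s=\widehat T_s^\dagger\widehat S$, where $\widehat T_s^\dagger$ is the truncated inverse of $\widehat T$. Then
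$$
\widehat\beta_s-\beta_0=\widehat T_s^\dagger\xi-(I-\widehat P)\beta_0,\qquad \|\widehat T_s^\dagger\|\le 1/s. \tag{5}
$$

### 2.4 Generalization to functional response

Suppose that $Y_t(v)=\int X_t(u)\gamma_0(u,v)\,du+\varepsilon_t(v)$. We define $\widehat\gamma_s(\cdot,v)$ by applying (4) to the response $Y_t(v)$. In this case $S$, $\widehat S$ and the slope are measured in the Hilbert–Schmidt norm $\|\cdot\|_{\mathcal S}$.

### 2.5 Selection of tuning parameters

We select $s$ by the method of Lepski (1990). Take any $a_n\to\infty$ with $a_n=o(n)$. Put $\epsilon_n=(a_n/n)^{1/2}$ and $\mathcal G=\{1,1/2,1/4,\dots\}$, and define
$$
\widehat s=\max\big\{s\in\mathcal G:\ \|\widehat\beta_s-\widehat\beta_{s'}\|\le2\epsilon_n/s'\ \text{ for all }s'\in\mathcal G,\ s'<s\big\}. \tag{6}
$$
The set is nonempty because $\widehat K$ has finite rank.

## 3 Theoretical properties

Fix a constant $A\ge1$. We work under the following conditions.

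**Condition 1.** For every $N\ge1$, the averages in (3) satisfy $E\|\widehat T-T\|^2+E\|\widehat S-S\|^2\le A/N$.

**Condition 2.** $\theta_j\ge A^{-1}j^{-\alpha}$ for all $j$, where $\alpha>2$.

**Condition 3.** $\beta_0=\sum_jb_j\psi_j$ with $|b_j|\le Aj^{-\tau}$, where $\tau>1/2$.

Condition 1 is the root-$n$ behaviour of sample moments that also underlies Lemmas 1 and 2 of CGQ. It holds for some $A$ if $E\{(Y_t^2+\|W_t\|^2)\|V_t\|^2\}<\infty$ and $(Y_t,W_t)$ has summable $\rho$-mixing coefficients. This is a weaker form of mixing than theirs. Condition 2 follows from their spacing condition and permits ties. The restriction $\alpha>2$ is automatic, because $\sum_j\theta_j^{1/2}\le E(\|W_t\|\|V_t\|)<\infty$.

The next condition, which is optional, measures instrument strength in the spirit of Florens and Van Bellegem (2015).

**Condition 4.** $nE\langle\xi,v_j\rangle^2\le Aj^{-\kappa}$ for all $j$ and $n\ge 2L$, where $1<\kappa\le\min(\alpha/2,\tau+1/2)$.

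Under the same mixing, it holds if $E\{(Y_t-\langle W_t,\beta_0\rangle)^2\mid V_t\}$ is bounded and $E\langle V_t,v_j\rangle^2=O(j^{-\kappa})$.

Let $\mathcal P_1$ be the class of models satisfying Conditions 1–3. For $\kappa>1$, let $\mathcal P_\kappa$ be the class satisfying Conditions 1–4. Put
$$
\rho_n(\kappa)=n^{-\frac{2\tau-1}{\alpha+2\tau-\kappa}},\qquad s_n(\kappa)=n^{-\frac{\alpha}{2(\alpha+2\tau-\kappa)}}.
$$
Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the class, and $n$ is taken sufficiently large.

**Theorem 1.** *(i) With $s=s_n(1)$,*
$$
\sup_{\mathcal P_1}E\|\widehat\beta_s-\beta_0\|^2\lesssim n^{-\frac{2\tau-1}{\alpha+2\tau-1}}.
$$
*(ii) For $\kappa>1$ and $s=s_n(\kappa)$, $\|\widehat\beta_s-\beta_0\|^2=O_P\{\rho_n(\kappa)\}$ uniformly over $\mathcal P_\kappa$.*

*(iii) Assume Conditions 1–3, $\theta_j-\theta_{j+1}\gtrsim j^{-\alpha-1}$ and $\tau\ge\alpha+1/2$. Then AGMM with a deterministic number $M\asymp n^{1/(\alpha+2\tau-1)}$ of components has squared error $O_P\{\rho_n(1)\}$.*

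**Theorem 2.** *Let $\kappa=1$ or let $\kappa$ be as in Condition 4. If $A$ is sufficiently large, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P_\kappa}P\big\{\|\check\beta-\beta_0\|^2\ge c\rho_n(\kappa)\big\}\ge1/4,
$$
*where the infimum is over all estimators. For $\kappa=1$, $\alpha>3$ and $\tau\ge\alpha+1/2$, the supremum may be restricted to models satisfying Conditions 1–4 of CGQ with fixed constants. For $\kappa>1$, it may be restricted to Gaussian models in which the laws of $\{X_t\}$ and $\{e_t\}$ are known and do not depend on $n$.*

**Remarks.** (a) These theorems settle the question of CGQ throughout their range, because their $\psi$-mixing condition forces $\alpha>3$. Indeed, if $\psi(1)<\infty$, the law of $(W_t,V_t)$ has a bounded density relative to the product of its marginals. Then $T$ is a product of three Hilbert–Schmidt operators, and $\sum_j\theta_j^{1/3}<\infty$.

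(b) We have $\rho_n(1)=n^{-\nu/(\nu+1)}$. Conditions 2 and 3 imply the source condition of every order $\nu'<\nu$, but not of order $\nu$. Theorem 1(i) is therefore an endpoint version of the regularization bounds cited in Section 1, and the form of its exponent comes from that literature. Theorem 2 shows that no use of other lags or higher moments can improve it.

(c) In the least favourable models for $\kappa>1$, the covariance eigenvalues of signal and noise are $2j^{-\alpha/2}$ and $j^{-\kappa}$. At $\kappa=\alpha/2$, the rate is the Hall–Horowitz rate for that signal. Noise as smooth as the signal thus leaves the rate unchanged, while rougher noise costs a power of $n$.

We next consider unknown $\alpha$ and $\tau$.

**Theorem 3.** *(i) For every $\alpha>2$ and $\tau>1/2$, the rule (6) satisfies*
$$
\sup_{\mathcal P_1}P\Big\{\|\widehat\beta_{\widehat s}-\beta_0\|^2>C(a_n/n)^{\frac{2\tau-1}{\alpha+2\tau-1}}\Big\}\le C/a_n
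$$
*for some constant $C$.*

*(ii) Let $\tau'>\tau$ and let $A$ be sufficiently large. Suppose that $\check\beta$ attains the minimax rate in probability uniformly over the class $\mathcal P_1$ with index $\tau'$. Then, over the class with index $\tau$,*
$$
\sup_{\mathcal P_1}P\{\|\check\beta-\beta_0\|^2>C\rho_n(1)\}\to1\quad\text{for every }C.
$$

For a functional response, we replace Condition 3 by the following, which is implied by Condition 6 of CGQ.

**Condition 5.** $\gamma_0(u,v)=\sum_j\psi_j(u)b_j(v)$ with $\|b_j\|\le Aj^{-\tau}$, where $\tau>1/2$.

**Theorem 4.** *Under Conditions 1, 2 and 5, $E\|\widehat\gamma_s-\gamma_0\|_{\mathcal S}^2\lesssim\rho_n(1)$ for $s=s_n(1)$. For sufficiently large $A$, the lower bound of Theorem 2 with rate $\rho_n(1)$ holds over this class.*

## 4 Partially observed functional predictor

Suppose now that we observe the scalar responses $Y_t$ and
$$
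Z_{ti}=W_t(U_{ti})+\eta_{ti},\qquad i=1,\dots,m,
$$
where $m\ge1$ may depend on $n$ arbitrarily. The design points have an unknown density $f$.

Fix an integer $r\ge1$ and put $J=\lceil(nm)^{1/(2r+1)}\rceil$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $r$ on $J$ equal cells $\mathcal I_1,\dots,\mathcal I_J$. Write $\Pi_u=\Pi(\cdot,u)$ for its kernel.

In this section, let $n'=\lfloor n/3\rfloor$, $N=n'-L$ and $\mathcal B_a=\{(a-1)n'+1,\dots,(a-1)n'+N\}$ for $a=1,2,3$. Let $\widehat f$ be $(Nm)^{-1}\sum_{t\in\mathcal B_3}\sum_i\Pi_{U_{ti}}$, clipped to $[A^{-1},A]$. For $t\le2n'$, define
$$
\chi_{ti}=\frac{Z_{ti}}{\widehat f(U_{ti})}\Pi_{U_{ti}},\qquad \widetilde W_t=\frac1m\sum_{i=1}^m\chi_{ti}.
$$
For $a=1,2$, form $\widetilde V_t$, $\widetilde T_a$ and $\widetilde S_a$ as in (3), using $\widetilde W_t$ and averaging over $\mathcal B_a$.

The first block selects the subspaces and the second solves the moment equation on them. Let $\widetilde P$ and $\widetilde Q$ project onto the right and left singular functions of $\widetilde T_1$ with singular values exceeding $s$. Define $\widetilde\beta_s$ as the solution of
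$$
\widetilde Q(\widetilde S_2-\widetilde T_2\beta)=0,\qquad\beta\in\operatorname{ran}\widetilde P,
$$
and set $\widetilde\beta_s=0$ if there is no unique solution.

**Condition 6.** The $U_{ti}$ are i.i.d. with $A^{-1}\le f\le A$ and $\|f^{(r)}\|_\infty\le A$. The $\eta_{ti}$ are i.i.d. and centred. The families $\{U_{ti}\}$, $\{\eta_{ti}\}$ and $\{(Y_t,W_t)\}$ are independent.

**Condition 7.** $E\|W_t\|_\infty^{4+2/r}+EY_t^4+E\eta_{ti}^4\le A$.

**Condition 8.** For $1\le k\le L$, the weak derivatives $\partial_u^rC_k$ and $\partial_v^rC_k$ have $L_2$ norms at most $A$. Moreover, $\theta_j\le Aj^{-\alpha}$ and $\alpha>2r+1$.

Kernels this smooth have $\theta_j=o(j^{-2r-1})$, so the restriction on $\alpha$ is again automatic. No smoothness of $e_t$ is required. Let $\mathcal Q$ be the class defined by Conditions 1–3 and 6–8, and put
$$
\delta_n=n^{-\frac12}+(nm)^{-\frac r{2r+1}},\qquad
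s_{n,m}=\max\Big\{n^{-\frac1{2\nu+2}},\ (nm)^{-\frac1{2\nu+2+2/\alpha}},\ (nm)^{-\frac r{2r+1}}\Big\}.
$$

**Theorem 5.** *Uniformly over $\mathcal Q$ and $m\ge1$, $E\|\widetilde T_a-T\|\lesssim\delta_n$ for $a=1,2$.*

**Theorem 6.** *Let $\rho_{n,m}$ be given by (2).*

*(i) For each $\epsilon>0$ there are constants $B,C$ such that, with $s=Bs_{n,m}$, for all large $n$ and all $m\ge1$,*
$$
\sup_{\mathcal Q}P\big(\|\widetilde\beta_s-\beta_0\|^2>C\rho_{n,m}\big)\le\epsilon.
$$
*(ii) If $A$ is sufficiently large, there is $c>0$ such that, for all large $n$ and all $m\ge1$,*
$$
\inf_{\check\beta}\sup_{\mathcal Q}P\big(\|\check\beta-\beta_0\|^2\ge c\rho_{n,m}\big)\ge1/4.
$$

**Remarks.** (a) Theorem 5 gives a univariate smoothing rate for a bivariate kernel, because the error is measured in operator norm. The three terms of (2) arise from the finite number of curves, sampling noise in the retained coordinates, and the unknown eigenfunctions. For bounded $m$, the third dominates when $\tau<\alpha/(4r)$ or $2\tau-1>2r(\alpha+1)$. Dang et al. (2027) find a cost of unknown eigendirections in a different measurement error problem.

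(b) The fully observed rate is attainable exactly when
$$
m\gtrsim\max\Big\{n^{\frac1{\alpha+2\tau-1}},\ n^{\frac{(2r+1)\max(\nu,1)}{2r(\nu+1)}-1}\Big\}.
$$
For $r=2$, this is always of smaller order than the threshold $n^{1/4}$ in CGQ.

(c) Take $r=2$, $\alpha=7$ and $\tau=7.5$. The exponent of $n^{-1}$ improves from $14/29$ to $2/3$ for complete curves, and from $28/87$ to $7/11$ for bounded $m$. Our assumptions for partial observation are not nested with those of CGQ. We drop spacing and $\psi$-mixing, but use an upper bound on $\theta_j$ and the moments in Condition 7.

## Appendix A: Proofs of the theorems

For $0<s\le1$, let $\ell(s)$ equal $1$, $\log(e/s)$ or $s^{2\nu-2}$ according as $\nu>1$, $\nu=1$ or $\nu<1$.

### A.1 Proof of Theorem 1

**Part (i).** Put $\Delta=\|\widehat T-T\|+\|\widehat S-S\|$. Since $S=T\beta_0$, we have $\|\xi\|\lesssim\Delta$. By (5), Lemma 1 and $\ell(s)\lesssim s^{-2}$, there is a constant $C_*$ such that
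$$
\|\widehat\beta_s-\beta_0\|\le C_*(s^\nu+\Delta/s)\qquad\text{for all }0<s\le1. \tag{A.1}
$$
The result follows from $E\Delta^2\lesssim n^{-1}$ and $s_n(1)=n^{-1/(2\nu+2)}$.

**Part (ii).** Let $F=(K+s^2)^{-1}T^*=T^*(TT^*+s^2)^{-1}$, and define $\widehat F$ likewise from $\widehat T$. Since $1/x\le2x/(x^2+s^2)$ for $x>s$, we have $\|\widehat T_s^\dagger\xi\|\le2\|\widehat F\xi\|$. The identity
$$
\widehat F-F=(\widehat K+s^2)^{-1}\big\{\widehat T^*(T-\widehat T)T^*+s^2(\widehat T-T)^*\big\}(TT^*+s^2)^{-1}
$$
and the bounds $\|F\|,\|\widehat F\|\le1/(2s)$ give $\|\widehat F-F\|\le5\Delta/(4s^2)$.

Put $k=n^{1/(\alpha+2\tau-\kappa)}$. Then $s^2=k^{-\alpha}$ and $\rho_n(\kappa)=s^{2\nu}=k^{1-2\tau}=k^{\alpha+1-\kappa}/n$. Conditions 2 and 4 yield
$$
E\|F\xi\|^2=\sum_j\frac{\theta_jE\langle\xi,v_j\rangle^2}{(\theta_j+s^2)^2}\lesssim\frac1n\sum_j\min(j^\alpha,k^\alpha)j^{-\kappa}\lesssim\rho_n(\kappa).
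$$
Also, $\|(\widehat F-F)\xi\|^2=O_P(k^{2\alpha}/n^2)$, and $k^{2\alpha}/n^2=k^{2\kappa-4\tau}\le k^{1-2\tau}$ because $\kappa\le\tau+1/2$.

Finally, $\kappa<\min(2\tau,\alpha+1)$ implies $\ell(s)\lesssim k^{\alpha+1-\kappa}$. Lemma 1 therefore gives $E\|(I-\widehat P)\beta_0\|^2\lesssim\rho_n(\kappa)$. Substitution in (5) proves the claim.

**Part (iii).** The decomposition (5) holds with $\widehat P$ projecting onto the first $M$ eigenfunctions. As $M^\alpha\lesssim n^{1/3}$, we have $\|\widehat K-K\|=O_P(n^{-1/2})=o_P(M^{-\alpha})$. Summing the gaps and using Weyl's inequality shows that, with probability tending to one, $\widehat\theta_M\gtrsim M^{-\alpha}$ and $\theta_j-\widehat\theta_{M+1}\gtrsim j^{-\alpha}$ for all $j\le M/2$.

The first term in (5) thus has squared norm $O_P(M^\alpha/n)$. For $j\le M/2$,
$$
(\theta_j-\widehat\theta_{M+1})\|(I-\widehat P)\psi_j\|\le\|(\theta_j-\widehat K)\psi_j\|\le\|\widehat K-K\|.
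$$
Hence $\|(I-\widehat P)\beta_0\|\le O_P(n^{-1/2})\sum_{j\le M/2}j^{\alpha-\tau}+O(M^{1/2-\tau})$, where the sum is $O(M^{1/2})$. The squared error is $O_P(M^\alpha/n+M^{1-2\tau})$, as required. ∎

### A.2 Proof of Theorem 2

The constants used to verify our conditions below do not depend on $A$, so the models belong to the stated classes once $A$ is large. Throughout, the $\varepsilon_t$ are independent $N(0,1)$ variables.

Take $w\in C^\infty$ with compact support in $(0,1/2)$ and $\|w\|=1$. Define
$$
\phi_j(u)=\sqrt2\,w(u)\cos\Big(\pi j\int_0^uw^2\Big),\qquad \Lambda=\sum_{j\ge1}j^{-\alpha/2}\phi_j\otimes\phi_j.
$$
The $\phi_j$ are orthonormal, and $\|\phi_j^{(d)}\|_\infty\lesssim j^d$ for each fixed $d\ge0$. Let $\mathcal H_0$ be their closed span.

**The case $\kappa=1$.** By Rudin (1959), there are signs $\sigma_j$ such that $\sup_x|\sum_{j\le M}\sigma_je^{ijx}|\le5M^{1/2}$ for all $M$. Set
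$$
g=M^{-1/2}\sum_{j=1}^M\sigma_j\phi_{M+j},\qquad \beta_*=M^{1/2}(2M)^{-\tau-\alpha/2}\Lambda^{-1}g,\qquad p=\beta_*/\|\beta_*\|.
$$
Then $\|g\|_\infty\lesssim1$ and $\Lambda p=\|\Lambda p\|g$. Moreover,
$$
|\langle\beta_*,\phi_j\rangle|\le j^{-\tau},\quad \|\beta_*\|^2\asymp M^{1-2\tau},\quad \|\Lambda\beta_*\|^2\le M^{1-2\tau-\alpha},\quad\|\Lambda p\|\le M^{-\alpha/2}. \tag{A.2}
$$

Let $(\Xi_t,\Xi_t')$ be i.i.d. centred pairs in $\mathcal H_0$ with finite fourth moments and $E(\Xi_t\otimes\Xi_t')=\Lambda$. One choice is $\Xi_t=\Xi_t'\sim N(0,\Lambda)$. With independent random signs $z_t$, take $e_t=0$ and
$$
X_t=\Gamma(\Xi_t+z_tg)+\Xi'_{t+1}-\langle\Xi'_{t+1},p\rangle p+\|\Lambda p\|z_{t+1}q. \tag{A.3}
$$
We need two choices of the isometry $\Gamma$ and the unit vector $q$:

* (a) $\Gamma\phi_j=\phi_{j+2M}$ and $q=p$;
* (b) $\Gamma=I$ and $q\perp\mathcal H_0$.

Choice (a) is used here, and choice (b) in Section A.5.

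In both cases, $Oh=h+\langle h,p\rangle(q-p)$ is an isometry on $\mathcal H_0$. The process is 1-dependent, and
$$
E\{\langle X_t,h\rangle X_{t+1}\}=\Gamma\Lambda\{h+\langle h,q-p\rangle p\}=\Gamma\Lambda O^*h.
$$
Thus $K=O\Lambda^2O^*$, with $\theta_j=j^{-\alpha}$ and $\psi_j=O\phi_j$. The slopes $0$ and $O\beta_*=\|\beta_*\|q$ satisfy Condition 3. Condition 1 follows from 1-dependence and bounded fourth moments.

Let $P_0$ and $P_1$ be the laws with these two slopes. The curves have the same law under both, and $\langle X_t,O\beta_*\rangle=\|\Lambda\beta_*\|z_{t+1}$. Conditioning on the curves bounds the Kullback–Leibler divergence by
$$
\mathrm{KL}(P_1,P_0)\le\tfrac12nM^{1-2\tau-\alpha}. \tag{A.4}
$$
Take $M=\lceil n^{1/(\alpha+2\tau-1)}\rceil$. Lemma 2(i) and (A.2) give the lower bound.

It remains to meet the conditions of CGQ when $\alpha>3$. Their moment, spacing and slope conditions are immediate. Their span condition holds under (a), because $X_t\in\mathcal H_0$ and $\operatorname{ran}T^*$ is dense in $\mathcal H_0$.

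For their mixing condition, choose $1/2<b<\alpha/2-1$. Put $c_j=\arctan(j^{-b})$ and $\pi_0=\prod_j\cos c_j>0$. Let a pair $(x,x')$ of sign sequences have density $1+\sin(\sum_jc_jx_jx_j')$ relative to independent uniform signs. The series converges almost surely, and both marginals are uniform by symmetry. Further, $Ex_jx_k'=0$ for $j\ne k$, while
$$
Ex_jx_j'=\sin c_j\prod_{i\ne j}\cos c_i=\pi_0j^{-b}.
$$
The numbers $d_j^2=j^{b-\alpha/2}/\pi_0$ are summable. Hence $\Xi=\sum_jd_jx_j\phi_j$ and $\Xi'=\sum_jd_jx_j'\phi_j$ form an admissible pair.

With this choice, the past and future of (A.3) are linked only through one pair $(x,x')$ and one shared sign. Their joint density relative to the product of the marginals is at most $4$. Therefore $\psi(1)\le3$ and $\psi(l)=0$ for $l\ge2$.

**The case $\kappa>1$.** Let $X_t=\Xi_t+\Xi_{t+1}$ with independent $\Xi_t\sim N(0,\Lambda)$. Let the $e_t$ be independent Gaussian curves with covariance $\sum_jj^{-\kappa}\phi_j\otimes\phi_j$. Then $K=\Lambda^2$ and $v_j=(\phi_j,0,\dots,0)$. For a small $c_0\in(0,1)$ and $\omega$ in the set $\Theta_M$ of Lemma 2, put
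$$
\beta_\omega=c_0(2M)^{-\tau}\sum_{j=1}^M\omega_j\phi_{M+j}. \tag{A.5}
$$
Conditions 1–3 hold as before. The summands of $\langle\xi,v_j\rangle$ are centred and 1-dependent, with variance of order at most $j^{-\alpha/2}+j^{-\kappa}\lesssim j^{-\kappa}$. This gives Condition 4. For distinct $\omega,\omega'$,
$$
\|\beta_\omega-\beta_{\omega'}\|^2\gtrsim c_0^2M^{1-2\tau},\qquad \|\Lambda(\beta_\omega-\beta_{\omega'})\|^2\le4c_0^2M^{1-2\tau-\alpha}. \tag{A.6}
$$

Consider the Gaussian vector formed by all $Y_t$ and all $j^{\kappa/2}\langle W_t,\phi_j\rangle$ with $M<j\le2M$. The remaining coordinates are independent of it and have a law free of $\omega$. Its covariance matrix dominates the identity.

Since $\langle\Lambda\beta_\omega,\beta_\omega\rangle$ is constant in $\omega$, only the covariances between responses and curves vary. They are $E(Y_tW_{t'})=(2-|t-t'|)_+\Lambda\beta_\omega$. Lemma 2(iii) gives
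$$
\mathrm{KL}(P_\omega,P_{\omega'})\le6n(2M)^\kappa\|\Lambda(\beta_\omega-\beta_{\omega'})\|^2\lesssim c_0^2M
$$
for $M=\lceil n^{1/(\alpha+2\tau-\kappa)}\rceil$. Lemma 2(ii) and (A.6) complete the proof. ∎

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** For (i), let $s_*$ be the largest point of $\mathcal G$ with $C_*s_*^{\nu+1}\le\epsilon_n/2$. The event $\{C_*\Delta\le\epsilon_n/2\}$ has probability at least $1-C/a_n$. On it, (A.1) gives $\|\widehat\beta_s-\beta_0\|\le\epsilon_n/s$ for all $s\le s_*$. Thus $\widehat s\ge s_*$, and (6) implies
$$
\|\widehat\beta_{\widehat s}-\beta_0\|\le3\epsilon_n/s_*\lesssim\epsilon_n^{\nu/(\nu+1)}.
$$

For (ii), fix $B\ge1$ and take $P_0,P_1$ from Section A.2 with $M=\lceil(n/B)^{1/(\alpha+2\tau-1)}\rceil$. Then $\mathrm{KL}(P_1,P_0)\le B/2$ and $\|\beta_*\|^2\gtrsim B^{\nu/(\nu+1)}\rho_n(1)$.

The model $P_0$ has zero slope, so it belongs to the class with index $\tau'$. The event $\mathcal E=\{\|\check\beta\|\ge\|\beta_*\|/2\}$ therefore has $P_0(\mathcal E)\to0$. By data processing,
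$$
P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le B/2+\log2,
$$
so $P_1(\mathcal E)\to0$. Outside $\mathcal E$, we have $\|\check\beta-\beta_*\|>\|\beta_*\|/2$. Since $B$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.** Expand the response in an orthonormal basis. Apply (5) and (B.1) to each coordinate, square, and sum. This replaces $b_j^2$ by $\|b_j\|^2$ and gives (A.1) in the Hilbert–Schmidt norm, which proves the upper bound.

For the lower bound, multiply the response in $P_0$ and $P_1$ by the known unit function $g(v)$. The slopes become $0$ and $\beta_*(u)g(v)$, and both the divergence and the separation are unchanged. ∎

### A.4 Proof of Theorem 5

Taylor's formula and $\|\Pi_u\|^2\lesssim J$ give
$$
\sup_uE\{\widehat f(u)-f(u)\}^2\lesssim J^{-2r}+J/(nm)\lesssim\delta_n^2, \tag{A.7}
$$
since clipping does not increase the error.

Let $\mathcal F$ be generated by $\widehat f$ and all $(Y_t,W_t)$. Let $D$ denote multiplication by $f/\widehat f$, so that $\|D\|\le A^2$. Both $D$ and $\Pi$ act componentwise on $\mathcal H^L$. Write $\widehat T_a,\widehat S_a$ for the complete-curve averages over $\mathcal B_a$.

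Given $\mathcal F$, the $\chi_{ti}$ are independent with means $\Pi DW_t$. Hence $E(\widetilde T_a\mid\mathcal F)=\Pi D\widehat T_aD\Pi$. The kernels $C_k$ are bounded by Condition 7, so
$$
\|DT-T\|+\|DTD-T\|\lesssim\|\widehat f-f\|. \tag{A.8}
$$
Applying $\|h-\Pi h\|\lesssim J^{-r}\|h^{(r)}\|$ to each argument of $C_k$ gives $\|\Pi T\Pi-T\|\lesssim J^{-r}$. Together with Condition 1, these bounds yield $E\|E(\widetilde T_a\mid\mathcal F)-T\|\lesssim\delta_n$.

For the fluctuation, fix a lag $k$. Following the averaging device of Hoeffding (1963), write the $k$th component of $\widetilde T_a$ as
$$
\frac1m\sum_{d=0}^{m-1}\ \frac1{Nm}\sum_{t\in\mathcal B_a}\sum_{i=1}^m\chi_{t+k,i+d}\otimes\chi_{ti},
$$
where $i+d$ is taken modulo $m$. Fix $d$ and split the times by the parity of $\lfloor t/k\rfloor$. Within either class, no measurement is used twice, so the summands are independent given $\mathcal F$. By symmetrization, it suffices to prove
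$$
E\Big\|\sum_{t,i}\sigma_{ti}\,\chi_{t+k,i+d}\otimes\chi_{ti}\Big\|\lesssim(nmJ)^{1/2}, \tag{A.9}
$$
where the sum runs over one class and the $\sigma_{ti}$ are independent random signs.

We use the theorem of Latała (2005): a matrix $G$ with independent centred entries satisfies, with a universal constant,
$$
E\|G\|\lesssim\max_l\Big(\sum_{l'}EG_{ll'}^2\Big)^{1/2}+\max_{l'}\Big(\sum_lEG_{ll'}^2\Big)^{1/2}+\Big(\sum_{l,l'}EG_{ll'}^4\Big)^{1/4}.
$$
Express the operator in (A.9) in the orthonormal Legendre bases of the cells, whose elements are $O(J^{1/2})$. This gives $r^2$ matrices of size $J\times J$, one for each pair of degrees. Let $G$ be one of them.

Condition on everything except the signs. Each summand contributes to just one entry of $G$, so the entries are independent. Their second and fourth moments are at most constant multiples of $J^2x_{ll'}$ and $J^4x_{ll'}^2$, where
$$
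x_{ll'}=\sum_{t,i}Z_{t+k,i+d}^2Z_{ti}^2\,\mathbf 1\{U_{t+k,i+d}\in\mathcal I_l,\ U_{ti}\in\mathcal I_{l'}\}.
$$

Put $\mu_t=1+\|W_t\|_\infty^2$ and $Q_b=m\sum_{t\in\mathcal B_a}(\mu_t\mu_{t+k})^b$ for $b=1,2$. We have $E(Z_{ti}^{2b}\mathbf 1\{U_{ti}\in\mathcal I_l\}\mid\mathcal F)\lesssim\mu_t^b/J$. Given $\mathcal F$, each $x_{ll'}$ therefore has mean $O(Q_1/J^2)$ and variance $O(Q_2/J^2)$. Each row or column sum has mean $O(Q_1/J)$ and variance $O(Q_2/J)$. Bounding a maximum of squared deviations by their sum gives
$$
E\Big\{\max_l\Big(\sum_{l'}x_{ll'}\Big)^2+\max_{l'}\Big(\sum_lx_{ll'}\Big)^2+\sum_{l,l'}x_{ll'}^2\,\Big|\,\mathcal F\Big\}\lesssim Q_1^2/J^2+Q_2.
$$
By Latała's and Jensen's inequalities, $E(\|G\|\mid\mathcal F)\lesssim J\{(Q_1/J)^{1/2}+Q_2^{1/4}\}$.

Condition 7 gives $EQ_1\lesssim nm$ and $E(\mu_t\mu_{t+k})^{b_0}\lesssim1$ for $b_0=1+1/(2r)\le2$. By monotonicity of sequence norms,
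$$
EQ_2^{1/4}\le m^{1/4}\Big\{\sum_tE(\mu_t\mu_{t+k})^{b_0}\Big\}^{1/(2b_0)}\lesssim(nm)^{r/(2r+1)}\asymp(nm/J)^{1/2}.
$$
This proves (A.9). The fluctuation thus has expected norm $O[\{J/(nm)\}^{1/2}]=O(\delta_n)$. ∎

### A.5 Proof of Theorem 6

**Part (i).** Let $\Omega$ be the event that $\|\widetilde T_1-T\|$, $\|\widetilde T_2-T\|$ and $\|DT-T\|$ are all at most $s/4$. Since $\delta_n\le2s_{n,m}$, Theorem 5 and (A.7)–(A.8) give $P(\Omega^c)\lesssim1/B$. Fix $B\ge1$ so that $P(\Omega^c)\le\epsilon/2$. For large $n$ we have $s\le1$.

Regard $G=\widetilde Q\widetilde T_2\widetilde P$ as a map from $\operatorname{ran}\widetilde P$ to $\operatorname{ran}\widetilde Q$. On $\Omega$, it is within $s/2$ of $\widetilde Q\widetilde T_1\widetilde P=\widetilde Q\widetilde T_1$, whose singular values on these spaces exceed $s$. Thus $G$ is invertible, and successively
$$
\|G^{-1}\|\le2/s,\qquad \|G^{-1}\widetilde Q\widetilde T_1\|\le2,\qquad\|G^{-1}\widetilde QDT\|\le3. \tag{A.10}
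$$
Put $h=\widetilde P\beta_0$ and $\zeta=\widetilde S_2-\widetilde T_2h$. Then $\widetilde\beta_s-h=G^{-1}\widetilde Q\zeta$.

Let $\mathcal F'$ be generated by $\mathcal F$ and the observations at times $t\le n'$, and set $\bar\zeta=E(\zeta\mid\mathcal F')$. Since $\Pi h=h$ and $\widetilde Q\Pi=\widetilde Q$,
$$
\widetilde Q\bar\zeta=\widetilde QDT(\beta_0-Dh)+\widetilde QD\{(\widehat S_2-S)-(\widehat T_2-T)Dh\}.
$$
Write $\Delta_2=\|\widehat T_2-T\|+\|\widehat S_2-S\|$. By (A.10), on $\Omega$,
$$
\|\widetilde\beta_s-\beta_0\|\lesssim\|(I-\widetilde P)\beta_0\|+\|(I-D)\beta_0\|+\frac{\Delta_2+\|\widetilde Q(\zeta-\bar\zeta)\|}{s}. \tag{A.11}
$$
Lemma 1 and Theorem 5 show that the square of the first term is $O_P\{s^{2\nu}+\delta_n^2\ell(s)\}$. By (A.7), the second has mean square $O(\delta_n^2)$. Condition 1 gives $E\Delta_2^2\lesssim1/n$.

For the remaining term, write $\zeta=N^{-1}\sum_{t\in\mathcal B_2}u_t\widetilde V_t$ with $u_t=Y_t-\langle\widetilde W_t,h\rangle$. Given $\mathcal F'$, the summands are $L$-dependent and $u_t$ is independent of $\widetilde V_t$. For $n'<t\le2n'$ and any $\mathcal F'$-measurable $\varphi$,
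$$
\operatorname{Var}(\langle\widetilde W_t,\varphi\rangle\mid\mathcal F')\le\frac1m\int(W_t^2+E\eta_{ti}^2)(\Pi\varphi)^2\frac f{\widehat f^2}\lesssim\frac{\mu_t\|\varphi\|^2}m.
$$
Let $\widetilde M$ be the rank of $\widetilde Q$. Apply this bound to $h$ and to the components of an orthonormal basis of $\operatorname{ran}\widetilde Q$. Adding the squared conditional means gives
$$
E(u_t^2\mid\mathcal F')\lesssim Y_t^2+\mu_t,\qquad E(\|\widetilde Q\widetilde V_t\|^2\mid\mathcal F')\lesssim\Big(1+\frac{\widetilde M}m\Big)\sum_{k=1}^L\mu_{t+k}.
$$
The event $\Omega_1=\{\|\widetilde T_1-T\|\le s/4\}$ is $\mathcal F'$-measurable and contains $\Omega$. On it, Weyl's inequality and Condition 8 give $\widetilde M\lesssim s^{-2/\alpha}$. Conditional $L$-dependence and Condition 7 now yield
$$
E\{\mathbf 1_{\Omega_1}\|\widetilde Q(\zeta-\bar\zeta)\|^2\}\lesssim n^{-1}(1+s^{-2/\alpha}/m).
$$

By (A.11) and Markov's inequality, with probability at least $1-\epsilon$,
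$$
\|\widetilde\beta_s-\beta_0\|^2\le C\Big\{s^{2\nu}+\delta_n^2\ell(s)+\frac1{ns^2}+\frac1{nm\,s^{2+2/\alpha}}\Big\}.
$$
The choice of $s$ bounds each of the last two terms by $s^{2\nu}\lesssim\rho_{n,m}$. For the second term there are three cases.

* If $\nu>1$, it equals $\delta_n^2\lesssim\rho_{n,m}$.
* If $\nu<1$, it is $O(s^{2\nu})$, because $\delta_n\lesssim s$.
* If $\nu=1$, then $s\ge n^{-1/4}$ and $\delta_n^2\lesssim n^{-2/3}\le s^{8/3}$, so it is $O(s^2)$.

This proves (i).

**Part (ii).** Take $f=1$ and $\eta_{ti}\sim N(0,1)$. It suffices to obtain each term of (2) separately. We use the models of Section A.2 with $\Xi_t=\Xi_t'\sim N(0,\Lambda)$ and $e_t=0$.

We first check Conditions 7 and 8. Since $\alpha>2$, we have $E\{\Xi_t(u)-\Xi_t(v)\}^2\lesssim|u-v|^d$ for some $d>0$. Gaussianity and Kolmogorov's criterion show that $\|\Xi_t\|_\infty$ has all moments. The pure $r$th derivatives of the kernel of $\Lambda$ have squared $L_2$ norm of order at most $\sum_jj^{2r-\alpha}<\infty$. Thus $X_t=\Xi_t+\Xi_{t+1}$ is admissible.

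In model (A.3)(b), $\|g\|_\infty\lesssim1$ and $\|p\|_\infty^2E\langle\Xi_t,p\rangle^2\lesssim M^{1-\alpha/2}\le1$. Its kernel $C_1$ differs from that of $\Lambda$ by $(q-p)(u)(\Lambda p)(v)$. The pure $r$th derivatives of this difference have norm $O\{M^{-\alpha/2}(\|q^{(r)}\|+M^{r+1/2})\}$. The model is therefore admissible whenever
$$
\|q\|_\infty\lesssim1,\qquad M^{-\alpha/2}\|q^{(r)}\|\lesssim1. \tag{A.12}
$$

*First term.* Use (A.3)(b) with $q=w(\cdot-1/2)$. Discrete sampling cannot increase the divergence in (A.4), so the two-point argument again gives $\rho_n(1)$.

*Second term.* Use $X_t=\Xi_t+\Xi_{t+1}$ and the slopes (A.5). Given the design, the data are Gaussian with covariance dominating the identity. Only the entries
$$
\operatorname{Cov}(Y_t,Z_{t'i})=(2-|t-t'|)_+(\Lambda\beta_\omega)(U_{t'i})
$$
depend on $\omega$. Applying Lemma 2(iii) and averaging over the design gives
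$$
\mathrm{KL}(P_\omega,P_{\omega'})\le6nm\|\Lambda(\beta_\omega-\beta_{\omega'})\|^2\le24c_0^2M
$$
for $M=\lceil(nm)^{1/(\alpha+2\tau)}\rceil$. Lemma 2(ii) and (A.6) give the second term.

*Third term.* For $\omega\in\Theta_J$, define
$$
q_\omega(u)=\sum_{l=1}^J\omega_l\,w\{J(u-1/2)-(l-1)/2\}.
$$
These functions have unit norm and are supported in $(1/2,1)$, so they are orthogonal to $\mathcal H_0$. They satisfy $\|q_\omega\|_\infty\lesssim1$, $\|q_\omega^{(r)}\|\lesssim J^r$ and $\|q_\omega-q_{\omega'}\|^2\ge1/2$ for $\omega\ne\omega'$. Put $\vartheta=c_0J^{-r}$.

If $\nu\ge1$, use $X_t=\Xi_t+\Xi_{t+1}$, but replace $\phi_1$ in the expansion of every $\Xi_t$ by $(1-\vartheta^2)^{1/2}\phi_1+\vartheta q_\omega$. Take this function as the slope. Its supremum and $r$th derivative are bounded, so the model is admissible. The squared separation is at least $\vartheta^2/2$.

If $\nu<1$, use (A.3)(b) with $q=q_\omega$, $M=\lceil\vartheta^{-2/\alpha}\rceil$ and slope $\|\beta_*\|q_\omega$. Then (A.12) holds and $\|\Lambda p\|\le\vartheta$. The squared separation is at least $\|\beta_*\|^2/2\asymp\vartheta^{2\nu}$.

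In both families, condition on the design and on all latent Gaussian scores and signs, whose joint law is free of $\omega$. The conditional law of the responses is also free of $\omega$. The $Z_{ti}$ are conditionally independent normal variables with means $X_t^\omega(U_{ti})$ and unit variance. Hence
$$
\mathrm{KL}(P_\omega,P_{\omega'})\le\tfrac12nm\,E\|X_t^\omega-X_t^{\omega'}\|^2\le4nm\vartheta^2\le4c_0^2J.
$$
For small $c_0$, Lemma 2(ii) gives a lower bound of order $\vartheta^{2\min(\nu,1)}$, which is the third term. ∎

## Appendix B: Technical lemmas

### B.1 Lemma 1 and its proof

The following is a weighted variant of the subspace perturbation bound of Wedin (1972).

**Lemma 1.** *Let $T':\mathcal H\to\mathcal H^L$ be compact and put $\delta=\|T'-T\|$. Let $P'$ project onto the right singular functions of $T'$ with singular values exceeding $s>0$. If $\beta_0=\sum_jb_j\psi_j$, then*
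$$
\|(I-P')\beta_0\|\le\Big(\sum_{\theta_j\le4s^2}b_j^2\Big)^{1/2}+2\delta\Big(\sum_{\theta_j>4s^2}b_j^2/\theta_j\Big)^{1/2}. \tag{B.1}
$$
*Under Conditions 2 and 3, $\|(I-P')\beta_0\|^2\lesssim s^{2\nu}+\delta^2\ell(s)$ for $0<s\le1$.*

**Proof.** Put $P^\perp=I-P'$, $K'=T'^*T'$ and $R=T-T'$. Then
$$
K=K'+T'^*R+R^*T,\qquad \|P^\perp T'^*\|\le s,\qquad\|P^\perp K'h\|\le s^2\|P^\perp h\|.
$$
Equip the finite-dimensional space $\mathcal V=\operatorname{span}\{\psi_j:\theta_j>4s^2\}$ with the norm $|x|=\|K^{-1/2}x\|$. Let $\varrho=\sup\{\|P^\perp x\|:x\in\mathcal V,\ |x|\le1\}$, which is finite.

For such an $x$, the vector $h=K^{-1}x\in\mathcal V$ satisfies $|h|\le1/(4s^2)$, $\|h\|\le1/(2s)$ and $\|Th\|\le1$. Therefore
$$
\|P^\perp x\|=\|P^\perp Kh\|\le\varrho/4+\delta/2+\delta.
$$
Taking the supremum gives $\varrho\le2\delta$. Splitting $\beta_0$ into its components in $\mathcal V$ and $\mathcal V^\perp$ proves (B.1).

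Under Condition 2, $\theta_j\le4s^2$ implies $j\ge(4As^2)^{-1/\alpha}$. The first sum in (B.1) is thus $O(s^{2\nu})$. The second is at most a constant multiple of $\sum_jj^{-2\tau}\min(j^\alpha,s^{-2})$. Splitting at $j=s^{-2/\alpha}$ shows that this is $O\{\ell(s)\}$. ∎

### B.2 Lemma 2 and its proof

We collect three standard testing facts; see Tsybakov (2009, Chapter 2).

**Lemma 2.** *Consider finitely many laws whose slopes are pairwise at distance at least $d$. In cases (i) and (ii), every estimator has error at least $d/2$, with probability at least $1/4$, under one of the laws.*

*(i) There are two laws and $\mathrm{KL}(P_1,P_0)\le1/2$.*

*(ii) The integer $M$ exceeds a universal constant, all pairwise divergences are at most $M/50$, and the laws are indexed by $\Theta_M$. Here $\Theta_M\subset\{-1,1\}^M$ has at least $2^{M/8}$ elements with pairwise Hamming distances at least $M/8$.*

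*(iii) In addition, if $\Sigma_0,\Sigma_1\succeq I$, then $\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_0)\}\le\|\Sigma_1-\Sigma_0\|_{\mathcal S}^2/2$.*

**Proof.** Error below $d/2$ identifies the true law. In (i), Pinsker's inequality bounds the total variation distance by $1/2$, so some testing error is at least $1/4$. In (ii), $\Theta_M$ exists by the Varshamov–Gilbert lemma. Fano's inequality bounds the largest testing error below by $1-(M/50+\log2)/\{(M/8)\log2\}$, which exceeds $1/4$ for large $M$. For (iii), the divergences in the two directions sum to $\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\|_{\mathcal S}^2/2$. ∎
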